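# Two-timescale SPSA can overload a queueing system that is stable at every parameter value

Claude

*Autonomous unpublished manuscript*

We study the algorithm SPSA-1 of Bhatnagar, Fu, Marcus and Bhatnagar when each parameter value has its own Liapunov function. The perturbations are Bernoulli, of small fixed size, and the gains $a(n)$ are nonincreasing, square summable and not summable. We give an $N$-queue polling system with convex average cost whose load does not depend on the parameter and can be any number in $(1/N,1)$. If $\liminf na(n)$ times the scale of the cost is large enough, the algorithm makes the backlog grow linearly in both simulations and fails to converge to the minimizers. This has positive probability from every initial state, and probability tending to one from a large initial backlog in one queue.

We also find exactly which gains are safe. Consider ergodic models with smooth convex average cost, Lipschitz Liapunov functions, jumps with bounded second moments, and kernels that are continuous in the parameter uniformly in the state. The algorithm converges almost surely to a small neighborhood of the minimizers on all of them if and only if $\liminf na(n)=0$. The original choice $a(n)=1/n$ just fails this condition.

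## 1. Introduction

A simulation optimization algorithm that changes the parameter of a running system has to keep that system stable. One solution is to update only at regeneration epochs, as in Fu (1990), but these may be rare. Bhatnagar *et al.* (2001) instead combined the Simultaneous Perturbation Stochastic Approximation (SPSA) estimate of Spall (1992) with deterministic update instants. Their algorithm SPSA-1 is designed for hidden Markov models on unbounded state spaces. Stability comes from their Assumption (A3), which requires a single Liapunov function to work under every nonanticipative parameter sequence.

This asks much more than the optimization problem does, since the average cost involves only fixed parameters. For a queueing system one usually knows that each fixed parameter gives a stable system, with a workload function that depends on the parameter. It is plausible that this should be enough for SPSA-1. Its steps tend to zero, and its $m$th parameter value is held for a time that grows exponentially in a power of $m$.

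We show that it is not enough. In our example one server visits $N$ queues in turn and empties each. The parameter divides a fixed budget of mean service time among the queues, and the cost is the square of the current service rate. During a long visit the algorithm sees only the cost of the queue being served, and lowers it by slowing that queue down. The next visit is then longer. With gains $1/n$, the parameter can move a distance of order $\log K$ between times $n$ and $Kn$. Hence a backlog of order $n$ evolves on the same timescale as the parameter.

Our results are as follows. They assume Bernoulli perturbations of small fixed size and the gain condition (G) of Section 3.

1. Above the load at which an adversary choosing the parameters could overload this system, SPSA-1 overloads it with positive probability, provided that $\liminf na(n)$ times the scale of the cost is large enough. The backlog then grows at nearly the fastest possible rate (Theorem 5.1). With 40 queues this happens to a server that is idle 97% of the time at every fixed parameter. The same holds for a single-run gradient algorithm that is unbiased in steady state.
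2. For every model satisfying assumptions (F1)–(F4) below, escape is the only way in which averaging can fail. Either a simulated state eventually stays above a constant times $1/a(n)$, or the simulations average correctly. In the second case convex average costs are approximately minimized (Theorems 4.1 and 4.2).
3. SPSA-1 works on all such models with convex average cost exactly when $\liminf na(n)=0$ (Theorem 5.2). If the Liapunov functions need not be Lipschitz, no gains work (Proposition 5.1).

General theories of stochastic approximation with Markov noise assume tightness, or moment or drift conditions that hold simultaneously over parameter values (Benveniste *et al.*, 1990; Kushner and Yin, 1997; Andrieu *et al.*, 2005). Andrieu *et al.* (2015) let the drift constants depend on the parameter but keep one Liapunov function. The device of weighting that function by the gain, which we use, appears there. Comte *et al.* (2025) need a Liapunov function only near an optimum and obtain local convergence with high probability. Our positive results are global and almost sure, and need no common Liapunov function.

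Adaptation is known to cause trouble in other settings. Bai *et al.* (2011) give adaptive Markov chains that are not ergodic although the adaptation diminishes. Andrieu *et al.* (2015) describe a two-state chain that gets stuck while an unbounded parameter diverges. Ayesta *et al.* (2025) show that state-by-state methods such as Q-learning can make queues unstable. In our example the parameter lies in a compact box, the stability margin is constant, and the harmful parameter sequence is produced by a descent method for a convex objective. Geometrically growing service cycles are familiar from Kumar and Seidman (1990) and from overloaded polling systems (MacPhee *et al.*, 2006). Here we must also show that the shared parameter keeps two separately driven simulations in step.

Section 2 gives the model and assumptions, and Section 3 the algorithm. Section 4 contains the positive results. Section 5 contains the queueing example and the criterion on the gains, and Section 6 concludes. Two longer proofs are in the Appendix.

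## 2. The optimization problem

Let $Z(j)=(X(j),Y(j))$ take values in a closed subset $S$ of a Euclidean space, with $X(j)$ hidden and $Y(j)$ observed. The parameter is constrained to a compact box $C\subset\mathbb R^N$. The transition kernel $p_\theta$ is defined for $\theta$ in a compact box $C^+$ whose interior contains $C$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm of a function.

The cost $h$ is a bounded continuous function of the observation, which we regard as a function on $S$. The aim is to minimize $J(\theta)=\int h\,d\nu_\theta$ over $C$, where $\nu_\theta$ is the stationary law.

**Assumptions**

- **(F1)** Each $p_\theta$, $\theta\in C^+$, has a unique stationary law. The map $(\theta,z)\mapsto p_\theta(z,\cdot)$ is weakly continuous, and $J$ is continuously differentiable.
- **(F2)** There is $B>0$ with $\int|z'-z|^2p_\theta(z,dz')\le B^2$ for all $\theta$ and $z$.
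- **(F3)** For each Lipschitz $f$ and each $\theta$, $\|p_{\theta'}f-p_\theta f\|\to0$ as $\theta'\to\theta$.
- **(F4)** For each $\theta\in C$ there are a Lipschitz function $V_\theta\ge0$ and a number $\epsilon_\theta>0$ such that $p_\theta V_\theta\le V_\theta-\epsilon_\theta$ outside a compact set.

We call such a model *pointwise stable*. None of these assumptions refers to a time-varying parameter.

**Lemma 2.1.** *A pointwise stable model has finitely many 1-Lipschitz functions $V_i\ge0$ and positive constants $r,\epsilon,\kappa,R_0,K_0$ with the following properties. Say that $V_i$ covers $\vartheta$ if $p_\vartheta V_i(z)\le V_i(z)-\epsilon$ for all $|z|>R_0$.*

*(a) For each $\theta\in C$, the closed ball of radius $r$ about $\theta$ lies in $C^+$, and one $V_i$ covers all its points.*

*(b) $\kappa|z|-K_0\le V_i(z)\le|z|+K_0$ for all $i$ and $z$.*

**Proof.** Scale each $V_\theta$ to be 1-Lipschitz. By (F3), its drift inequality holds with half the margin in a neighborhood of $\theta$. A finite subcover of $C$ and its Lebesgue number give (a).

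The upper bound in (b) is clear. For the lower bound, run the chain from $z$ at a fixed parameter covered by $V_i$, and let $T$ be the hitting time of $\{|z|\le R_0\}$. Optional stopping gives $ET\le V_i(z)/\epsilon$, and (F2) gives $|z|-R_0\le B\,ET$. ∎

## 3. The two-timescale SPSA algorithm

### 3.1. The algorithm

We allow any deterministic gains that satisfy the following condition.

**Condition (G).** The sequences $a(n)$ and $b(n)$ are positive and square summable, $a(n)$ is nonincreasing, $\sum_n a(n)=\infty$, and $a(n)=o(b(n))$.

Bhatnagar *et al.* (2001) use $a(n)=1/n$ and $b(n)=n^{-\alpha}$ with $1/2<\alpha<1$.

Put $n_0=1$, and let $n_{m+1}$ be the least $j>n_m$ with $\sum_{i=n_m+1}^ja(i)\ge b(m)$. *Block $m$* is the set $I_m=\{n_m+1,\dots,n_{m+1}\}$, and its weight is $\beta_m=\sum_{j\in I_m}a(j)$. Since $b(m)\le\beta_m\le b(m)+a(m)$ and $a(n_m+1)\le a(m)$,

$$\sum_m\beta_m=\infty,\qquad\sum_m\beta_m^2<\infty,\qquad a(n_m+1)=o(\beta_m).\tag{1}$$

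Fix a small $\delta>0$. SPSA-1 runs two simulations $Z^1,Z^2$ without restarts. For $j\in I_m$ their parameters are

$$\tilde\theta^1_j=\theta(m)-\delta\Delta(m),\qquad\tilde\theta^2_j=\theta(m)+\delta\Delta(m),$$

and for $j\le1$ both equal $\theta(0)\in C$.

Let $\mathcal F_j$ be generated by all states and simulation parameters up to time $j$. The vector $\Delta(m)$ is uniform on $\{-1,1\}^N$ and independent of $\mathcal F_{n_m}$. Given $\mathcal F_j$, the states $Z^k(j+1)$, $k=1,2$, are independent with laws $p_{\tilde\theta^k_j}(Z^k(j),\cdot)$. With $\pi$ the projection onto $C$, the update is

$$\theta(m+1)=\pi\big(\theta(m)-\beta_mg_m\big),\qquad g_m=\frac{\Delta(m)}{2\delta\beta_m}\sum_{j\in I_m}a(j)\big(h(Z^2(j))-h(Z^1(j))\big).\tag{2}$$

### 3.2. Two preliminary facts

The first fact is a pathwise form of the usual distance estimate for projected gradient descent.

**Lemma 3.1.** *Let $f$ be convex and continuously differentiable on $C$. Let $U$ be its set of minimizers, and let $\theta^U$ be the point of $U$ nearest to $\theta$. For every $\eta>0$ there is $\tau>0$, depending only on $f$, $C$ and $\eta$, with the following property. Suppose that $\theta(p)\in C$, that $\theta(l+1)=\pi(\theta(l)-\beta_lg_l)$ for $p\le l<m$, and that*

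$$\sum_{l=p}^{m-1}\beta_l\ge\tau,\qquad\sum_{l=p}^{m-1}\beta_l^2|g_l|^2\le\frac{\eta^2}4,$$

$$\max_{p\le q<m}\Big|\sum_{l=q}^{m-1}\beta_l\big\langle\theta(l)-\theta(l)^U,\;g_l-\nabla f(\theta(l))\big\rangle\Big|\le\frac{\eta^2}4.$$

*Then $\operatorname{dist}(\theta(m),U)\le\eta$.*

**Proof.** Write $d_l=\operatorname{dist}(\theta(l),U)$. We have $d_{l+1}\le|\theta(l)-\beta_lg_l-\theta(l)^U|$. Squaring, summing and using convexity gives, for $p\le q<m$,

$$d_m^2\le d_q^2-2\sum_{l=q}^{m-1}\beta_l\big(f(\theta(l))-\min_Cf\big)+\tfrac34\eta^2.$$

If some $d_q\le\eta/2$, we are done. Otherwise every $f(\theta(l))-\min_Cf$ exceeds a positive constant that depends only on $f$, $C$ and $\eta$. For $q=p$ and large $\tau$ the right side is then negative, which is impossible. ∎

The second fact lets the two simulations see different functions. Let $f_1,f_2$ be continuously differentiable on $C^+$, and suppose that $f=(f_1+f_2)/2$ is convex on $C$. Put

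$$G_l=\frac{\Delta(l)}{2\delta}\Big(f_2\big(\theta(l)+\delta\Delta(l)\big)-f_1\big(\theta(l)-\delta\Delta(l)\big)\Big).\tag{3}$$

Since $\Delta(l)$ is symmetric, the conditional mean of $G_l$ is unchanged when both $f_1$ and $f_2$ are replaced by $f$. As $E[\Delta(l)\Delta(l)^T]$ is the identity,

$$\big|E[G_l\mid\mathcal F_{n_l}]-\nabla f(\theta(l))\big|\le\omega(\delta),\tag{4}$$

where $\omega$ is deterministic and $\omega(\delta)\to0$ as $\delta\to0$. Moreover, the partial sums of

$$\sum_l\beta_l\big\langle\theta(l)-\theta(l)^U,\;G_l-E[G_l\mid\mathcal F_{n_l}]\big\rangle\tag{5}$$

form a martingale whose increments are at most a constant times $\beta_l/\delta$. By (1), it converges almost surely (a.s.).

## 4. Convergence analysis

### 4.1. Stability

**Theorem 4.1.** *For every pointwise stable model there is $\delta_0>0$ such that, for each $\delta\le\delta_0$, there is $\gamma>0$ with the following property. For all gains satisfying (G), all initial conditions and $k=1,2$, a.s.*

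$$\text{either}\quad a(n)|Z^k(n)|\to0\quad\text{or}\quad\liminf_n a(n)|Z^k(n)|\ge\gamma.$$

*If $\liminf na(n)<\gamma/B$, the first alternative holds a.s.*

**Proof.** Put

$$\delta_0=\frac r{3\sqrt N},\qquad M=1+\frac{\sqrt N\|h\|}\delta,\qquad\tau_0=\frac r{3M},\qquad\gamma=\epsilon\tau_0.$$

We omit the index $k$. Let $n^+$ be the largest $j$ with $\sum_{l=n}^{j-1}a(l)\le\tau_0$, and call $[n,n^+]$ a *window*. If $n\in I_m$ and $n\le j\le n^+$, then (2) gives

$$|\tilde\theta_j-\theta(m)|\le\delta\sqrt N+M(\beta_m+\tau_0).$$

This is at most $r$ for large $n$. So a single $V_i$ covers all parameters used in the window.

The martingale differences $\xi^i_j=V_i(Z(j+1))-p_{\tilde\theta_j}V_i(Z(j))$ have conditional variance at most $B^2$. Hence $\sum_ja(j)\xi^i_j$ converges a.s. for each $i$. Since $a$ is nonincreasing, for $l$ in the window,

$$a(l+1)V_i(Z(l+1))\le a(l)\xi_l^i+\begin{cases}a(l)V_i(Z(l))-\epsilon a(l),&|Z(l)|>R_0,\\ a(l)(R_0+K_0+B),&|Z(l)|\le R_0.\end{cases}$$

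Iterate this up to time $j$, starting from the last $l\in[n,j)$ with $|Z(l)|\le R_0$, or from $n$ if there is none. With $y_n=a(n)|Z(n)|$, Lemma 2.1(b) gives

$$\kappa y_j\le\max\Big\{y_n-\epsilon\sum_{l=n}^{j-1}a(l),\,0\Big\}+o(1),\qquad n\le j\le n^+.\tag{6}$$

Here $o(1)\to0$ a.s. as $n\to\infty$, uniformly in $j$.

Suppose that $\liminf y_n<y^*<\gamma$, and take a large $n$ with $y_n\le y^*$. At $j=n^+$ the sum in (6) is $\tau_0-o(1)$. So $y_{n^+}=o(1)$, and in particular $y_{n^+}\le y^*$. Repeating the argument shows that $y$ tends to zero along $n,n^+,n^{++},\dots$. By (6) it also tends to zero between these times. This proves the dichotomy.

Finally, (F2) and the strong law for martingales give $|Z(n)|\le Bn+o(n)$ a.s. Thus $\liminf y_n\le B\liminf na(n)$. ∎

### 4.2. Averaging and convergence

The averaging error of simulation $k$ in block $l$ is

$$\chi^k_l=\sum_{j\in I_l}a(j)\big(h(Z^k(j))-J(\tilde\theta^k_j)\big).$$

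Let $\Omega_0$ be the event that $a(n)|Z^k(n)|\to0$ for both $k$.

**Theorem 4.2.** *Consider a pointwise stable model, gains satisfying (G), and $\delta\le\delta_0$.*

*(a) A.s. on $\Omega_0$, for every $\tau>0$ and $k=1,2$,*

$$\lim_{p\to\infty}\ \max\Big\{\sum_{l=p}^{m-1}|\chi^k_l|:\ m\ge p,\ \sum_{l=p}^{m-1}\beta_l\le\tau\Big\}=0.$$

*(b) Suppose that $J$ is convex on $C$. For every $\eta>0$ there is $\delta_1>0$, depending only on the model and $\eta$, such that for $\delta\le\delta_1$, a.s. on $\Omega_0$,*

$$\limsup_m\operatorname{dist}\big(\theta(m),\arg\min_CJ\big)\le\eta.\tag{7}$$

**Proof.** Part (a) is proved in the Appendix. For (b), take $f_1=f_2=J$ in (3). Then

$$\beta_lg_l=\beta_lG_l+\frac{\Delta(l)}{2\delta}(\chi^2_l-\chi^1_l).$$

Take $\tau$ from Lemma 3.1. Choose $\delta_1\le\delta_0$ so that $2\tau\operatorname{diam}(C)\,\omega(\delta)\le\eta^2/8$ for $\delta\le\delta_1$. For each large $m$ choose $p$ with $\tau\le\sum_{l=p}^{m-1}\beta_l\le2\tau$. Then $p\to\infty$ with $m$. By (1), (4), the convergence of (5) and part (a), the hypotheses of Lemma 3.1 hold for all large $m$. ∎

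## 5. A queueing example

### 5.1. The polling system

Fix $N\ge2$, $\rho\in(0,1)$, $w>0$ and a cost scale $A>0$. Let $C=[-w,w]^N$ and $C^+=[-w-1,w+1]^N$, and define

$$\mu_i(\theta)=\frac\lambda\rho\sum_{j=1}^Ne^{\theta_j-\theta_i},\qquad c_i(\theta)=A\mu_i(\theta)^2.$$

Here $\lambda>0$ is small enough that $N\lambda+\mu_i<1$ on $C^+$.

There are $N$ queues and one server. At most one event occurs in each time slot. For each queue, the event is an arrival there with probability $\lambda$. If the server is busy at queue $i$, the event is a departure from that queue with probability $\mu_i(\theta)$. Whenever the server's queue is empty, it moves at once to the next nonempty queue in cyclic order, if there is one.

The hidden state consists of the queue lengths $q_1,\dots,q_N$ and the position of the server. The observation $Y(j+1)$ is the cost of slot $j$. This is $c_i(\theta)$ if the server is busy at queue $i$, and zero if it is idle. The observation ranges over a compact interval, on which we take $h(y)=y$. Write $Q=\sum_iq_i$.

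The load is $\sum_i\lambda/\mu_i(\theta)=\rho$ at every parameter value. Put

$$s=\frac\lambda\rho\big(1+(N-1)e^{-2w}\big),\qquad s'=\frac\lambda\rho\big(2+(N-2)e^{-2w}\big),\qquad\rho_*=\frac{1+(N-1)e^{-2w}}N.$$

Then $\lambda<s<s'$, and $s<N\lambda$ if and only if $\rho>\rho_*$. Let $v_i$ be the vertex of $C$ whose $i$th coordinate is $w$ and whose other coordinates are $-w$.

**Lemma 5.1.** *(a) The model is pointwise stable. Its average cost is convex, and its minimizers are the points with $\theta_1=\dots=\theta_N$. Each $v_i$ is at distance at least $w$ from them.*

*(b) Let $U_{ii'}$ be the set of minimizers on $C$ of the convex function $(c_i+c_{i'})/2$. Then $U_{ii}=\{v_i\}$ and $\mu_i(v_i)=s$. For $i\ne i'$, we have $\mu_i=\mu_{i'}=s'$ on $U_{ii'}$.*

**Proof.** (a) The jumps are bounded. The event probabilities and the next observation are Lipschitz in $\theta$, uniformly in the state. This gives (F2), (F3) and the continuity in (F1). The workload $V_\theta=\sum_iq_i/\mu_i(\theta)$ has drift $\rho-1$ when $Q>0$, which gives (F4).

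The hidden chain is irreducible, and positive recurrent by Foster's criterion, so the stationary law is unique. By flow balance, the server is busy at queue $i$ with stationary probability $\lambda/\mu_i(\theta)$. Therefore

$$J(\theta)=A\lambda\sum_i\mu_i(\theta)=\frac{A\lambda^2}\rho\sum_{i,j}\cosh(\theta_j-\theta_i),$$

and the remaining claims follow.

(b) Each $c_i$ is a positive combination of exponentials of linear functions, so it is convex. The claim for $i=i'$ is immediate. For $i\ne i'$ and $\theta\in C$, the inequality between arithmetic and harmonic means gives

$$\frac{\mu_i+\mu_{i'}}2\ge\frac\lambda\rho\cdot\frac{2\sum_je^{\theta_j}}{e^{\theta_i}+e^{\theta_{i'}}}\ge s'.$$

Hence $(\mu_i^2+\mu_{i'}^2)/2\ge(s')^2$, with equality only if $\mu_i=\mu_{i'}=s'$. Equality holds when $\theta_i=\theta_{i'}=w$ and all other coordinates are $-w$. ∎

### 5.2. The algorithm overloads the system

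**Theorem 5.1.** *Let $\rho_*<\rho<1$ and $0<\eta<1$. There are $c_0<\infty$ and $\delta_2>0$, depending only on $N,\rho,w,\lambda,\eta$, with the following property. Suppose that (G) holds, that $A\liminf na(n)>c_0$, and that $\delta\le\delta_2$. Let $\mathcal E$ be the event that*

*(i) $\liminf_nQ^k(n)/n\ge(1-\eta)(N\lambda-s)$ for $k=1,2$, and*

*(ii) the slots in which the current iterate $\theta(m)$ is within $\eta$ of $\{v_1,\dots,v_N\}$ have lower density at least $1-\eta$.*

*Then $P(\mathcal E)>0$ for every initial condition. If both simulations start with $x$ customers in queue 1 and no others, then $P(\mathcal E)\to1$ as $x\to\infty$, uniformly in $\theta(0)$.*

The proof rests on a deterministic lemma. Consider two sample paths of the polling system. Each starts at time $t=0$ with $x$ customers in queue 1 and no others. In path $k$, let $\Lambda^k_i(t)$ count the arrivals at queue $i$ in slots $0,\dots,t-1$, and let $D^k(t)$ count all departures in those slots. Let $\mu^k(t)\in[0,1]$ be the departure probability in slot $t$.

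Given $\zeta>0$, call slot $t$ *settled* if $t\ge\zeta(t+x)$ and each server is busy at one fixed queue at all integer times in $[t-\zeta(t+x),t]$. We use two hypotheses.

- **(H1)** For all $t,i,k$, both $|\Lambda^k_i(t)-\lambda t|$ and $|D^k(t)-\sum_{u<t}\mu^k(u)|$ are at most $\zeta(t+x)$.
- **(H2)** In each settled slot, both $\mu^1(t)$ and $\mu^2(t)$ are within $\zeta$ of $s$ if the two servers are at the same queue, and within $\zeta$ of $s'$ otherwise.

**Lemma 5.2.** *Let $\lambda<s<\min(s',N\lambda)$. There are $K$ and $\zeta_0\in(0,1/2]$, depending only on $N,\lambda,s,s'$, with the following property. If $\zeta\le\zeta_0$, $x\ge1/\zeta$, and (H1) and (H2) hold, then for all $t$ and $k$,*

$$|Q^k(t)-x-(N\lambda-s)t|\le K\zeta(t+x).$$

*Moreover, at most $K\zeta(t+x)$ of the slots before $t$ are unsettled or have the servers at different queues.*

The proof is in the Appendix. Its main point is that both servers speed up to $s'$ whenever they are at different queues. This keeps the lag between them small compared with the elapsed time.

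**Proof of Theorem 5.1.** Replacing $(A,a,b)$ by $(1,Aa,Ab)$ changes neither the blocks nor the iterates. We may therefore take $A=1$.

*Constants.* Choose $\zeta\le\zeta_0$ with $K\zeta\le\eta\min(1,N\lambda-s)$. Choose $\eta'\in(0,\eta]$ such that each $\mu_i$ varies by at most $\zeta$ over distances $2\eta'$ in $C^+$. Take one $\tau$ that works in Lemma 3.1 for $\eta'$ and all the functions $(c_i+c_{i'})/2$, and put $c_0=8\tau/\zeta$.

Let $G^{ii'}_l$ be given by (3) with $f_1=c_i$ and $f_2=c_{i'}$. Choose $\delta_2\le\eta'/\sqrt N$ such that, for $\delta\le\delta_2$ and all these pairs,

$$2\tau\operatorname{diam}(C)\,\omega(\delta)\le(\eta')^2/12.\tag{8}$$

*A likely event.* Fix $\delta$ and the gains. Suppose that at a deterministic time $n_*\le2x$ both simulations have $x$ customers in queue 1 and no others. Condition on $\mathcal F_{n_*}$ and measure time by $t=n-n_*$. All estimates below are uniform in $n_*$ and in the past.

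By the Azuma–Hoeffding inequality, (H1) fails with probability at most

$$4(N+1)\sum_{t\ge1}e^{-\zeta^2(t+x)/2},$$

which tends to zero as $x\to\infty$.

Let $p_x$ be the least $p$ with $n_p\ge\max(n_*,\zeta x/2)$, so that $p_x\to\infty$. Consider the $N^2$ series (5) built from the $G_l^{ii'}$. By (1) and Doob's inequality, with probability tending to one, every sum of consecutive terms with indices at least $p_x$ has absolute value at most $(\eta')^2/12$. We show that this event implies (H2) when $x$ is large.

*Verification of (H2).* Let slot $t$ be settled, with server 1 at queue $i$ and server 2 at queue $i'$. Let $n=n_*+t\in I_m$. Since $\zeta x\le n\le2(t+x)$, the interval $[(1-\zeta/2)n,n]$ starts no earlier than $\max(n_*,\zeta x/2)$, and the servers stay at $i$ and $i'$ throughout it.

For large $x$, the gains in this interval sum to at least $\zeta na(n)/2\ge4\tau$, and every block that meets it has weight at most $\tau/2$. So there is $p\ge p_x$, with $n_p$ in the interval, such that $\tau\le\sum_{l=p}^{m-1}\beta_l\le2\tau$.

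Let $p\le l<m$. For every $j\in I_l$ except the first,

$$h(Z^1(j))=c_i(\theta(l)-\delta\Delta(l)),\qquad h(Z^2(j))=c_{i'}(\theta(l)+\delta\Delta(l)).$$

Hence $|g_l-G_l^{ii'}|$ is at most a constant times $a(n_l+1)/(\delta\beta_l)$, which tends to zero by (1).

The last sum in the hypotheses of Lemma 3.1 now splits into this error, the martingale terms, and the bias controlled by (8). For large $x$ each part is at most $(\eta')^2/12$. The condition on $\sum\beta_l^2|g_l|^2$ holds for large $x$ by (1), because $g_l$ is bounded. The lemma gives

$$\operatorname{dist}(\theta(m),U_{ii'})\le\eta'.\tag{9}$$

Both simulation parameters are thus within $2\eta'$ of $U_{ii'}$, and Lemma 5.1(b) gives (H2).

*Conclusion.* Lemma 5.2 gives (i). It also gives (ii), because by (9) the iterate is within $\eta$ of $v_i$ in each settled slot with both servers at queue $i$. So the conditional probability of $\mathcal E$ tends to one as $x\to\infty$. Taking $n_*=0$ proves the last assertion of the theorem.

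For an arbitrary initial condition, let $q$ be the larger of the two initial populations, and take $x\ge q$ large. Every possible outcome of a slot has probability bounded away from zero. With positive probability, both systems are therefore empty at time $q$ and then receive $x$ consecutive arrivals at queue 1. Apply the argument above with $n_*=q+x$. ∎

**Remark 1.** The thresholds cannot be improved. If $\rho<\rho_*$, then $Q$ has uniformly negative drift on $\{Q>0\}$ for all parameters near $C$. For small $\delta$ both simulations then empty infinitely often. Theorems 4.1 and 4.2 give (7) a.s., for all gains satisfying (G).

If $\rho>\rho_*$, the drift of $Q$ on $\{Q>0\}$ is at most $N\lambda-s$ throughout $C$. No nonanticipative parameter sequence in $C$ can therefore produce a larger growth rate.

Finally, $\rho_*\downarrow1/N$ as $w\to\infty$. No other choice of the functions $\mu_i$ goes below $1/N$, since a load below $1/N$ forces $\mu_i>N\lambda$ for every $i$. For $N=40$ and $w=3$ we have $\rho_*<0.028$, so the theorem applies at load $0.03$.

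**Remark 2.** Finite differences are not the cause. Consider the single-run algorithm

$$\theta_{n+1}=\pi(\theta_n-a(n)H_n),$$

where $H_n=\frac12\nabla c_i(\theta_n)$ when the server is busy at queue $i$, and $H_n=0$ when it is idle. At a fixed parameter, the stationary mean of $H_n$ is

$$\sum_i\frac\lambda{\mu_i}A\mu_i\nabla\mu_i=\nabla J.$$

Theorem 5.1 holds for this algorithm too. To see this, apply Lemma 5.2 to two identical paths. Hypothesis (H2) follows from Lemma 3.1 with $f=c_i/2$, $\beta_l=a(l)$ and $g_l=\nabla f(\theta_l)$.

### 5.3. Which gains are safe

**Theorem 5.2.** *For gains satisfying (G), the following are equivalent.*

*(a) $\liminf_n na(n)=0$.*

*(b) For every pointwise stable model with convex $J$ and every $\eta>0$, there is $\delta_1>0$ such that (7) holds a.s. for all $\delta\le\delta_1$ and all initial conditions.*

**Proof.** Theorems 4.1 and 4.2 show that (a) implies (b). If (a) fails, take the polling system with $w=1$ and $\rho>\rho_*$. Apply Theorem 5.1 with $\eta=1/3$, choosing $A$ so that $A\liminf na(n)>c_0$. On $\mathcal E$ the upper limit in (7) is at least $2/3$, by Lemma 5.1(a). So (b) fails. ∎

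Thus gains of order $1/(n\log n)$ are safe on the whole class, and $c/n$ is not, for any $c>0$. Gains $cn^{-\alpha}$ with $1/2<\alpha<1$ fail on the polling system at every cost scale.

The Lipschitz requirement in (F4) is essential.

**Proposition 5.1.** *Given gains satisfying (G), there is a model with $C=[-1,1]$ and $J(\theta)=\theta^2$ that has the following properties. It satisfies (F1)–(F3). It satisfies (F4) with "Lipschitz" replaced by "continuous and tending to infinity". From a suitable initial state, for every $\delta\le1/4$, a.s. $\limsup\theta(m)\ge3/4$ and $\liminf\theta(m)\le-3/4$.*

**Proof.** The hidden states are $(x,\text{up})$ and $(x,\text{down})$ for integers $x\ge0$. The state $(0,\text{down})$ is absorbing, and any other $(x,\text{down})$ moves to $(x-1,\text{down})$.

The state $(x,\text{up})$ moves to $(x+1,\text{up})$, except at checkpoints $x=t_l$, $l\ge1$. There it does so with probability $\min\{1,\max\{0,2(-1)^l\theta\}\}$, and otherwise moves to $(x,\text{down})$. The cost of a slot is $\theta^2$ in a down state. In an up state with $t_{l-1}<x\le t_l$ it is $(\theta-(-1)^l)^2$, where $t_0=-1$. As before, this cost is the next observation.

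A fixed parameter cannot pass two consecutive checkpoints. So $J(\theta)=\theta^2$, and the expected absorption time serves as $V_\theta$. The jumps are bounded, and the transition probabilities and costs are uniformly Lipschitz in $\theta\in[-2,2]$. Hence (F1)–(F3) hold.

Start both simulations at $(0,\text{up})$. While both are in up states, each block $m$ lying strictly between $t_{l-1}+1$ and $t_l$ satisfies

$$\big|g_m-2(\theta(m)-(-1)^l)\big|\le8a(n_m+1)/\beta_m.$$

This bound is deterministic, does not depend on $\delta$, and tends to zero. By Lemma 3.1 we can choose the $t_l$ successively so large that the iterate at time $t_l$ is within $1/4$ of $(-1)^l$. Both simulations then pass every checkpoint with probability one. ∎

## 6. Conclusions

The simultaneous Liapunov condition of Bhatnagar *et al.* (2001) cannot be replaced by stability at each fixed parameter, despite the long holding times of SPSA-1. The algorithm can itself generate a parameter sequence that overloads a lightly loaded polling system. For pointwise stable models with convex average cost, the simultaneous condition can be dropped exactly when $\liminf na(n)=0$.

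For gains $c/n$ in the polling system with $\rho>\rho_*$ and small $\delta$, our results give stability for small $c$ and overload with positive probability for large $c$. They do not locate the transition. Nor do they estimate the probability of overload from an empty system, which may be very small.

## Appendix

**Proof of Theorem 4.2(a).** We omit $k$ and use the windows from the proof of Theorem 4.1.

*Step 1: little weight lies outside a compact set.* For an integer $R>R_0+K_0$, let $\phi$ vanish on $[0,R]$ and have derivative $\min\{(v-R)/R,1\}$ at $v\ge R$. Put

$$W_i=\phi(V_i),\qquad S_R=\{z\in S:|z|\le(2R+K_0)/\kappa\}.$$

The function $\phi'$ is $(1/R)$-Lipschitz. Also, $\phi'(V_i)$ is zero on $\{|z|\le R_0\}$ and one outside $S_R$. Whenever $V_i$ covers $\vartheta$, Taylor's formula and (F2) therefore give

$$p_\vartheta W_i(z)-W_i(z)\le-\epsilon\mathbf 1\{z\notin S_R\}+\frac{B^2}{2R}.\tag{10}$$

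Multiply by $a(j)$ and sum over a window. Since $W_i$ is 1-Lipschitz, the martingale terms contribute $o(1)$, as before. Since $a$ is nonincreasing and $W_i\ge0$,

$$\epsilon\sum_{j=n}^{n^+-1}a(j)\mathbf 1\{Z(j)\notin S_R\}\le a(n)W_i(Z(n))+\frac{\tau_0B^2}{2R}+o(1).$$

The first term on the right tends to zero on $\Omega_0$. A late interval of weight at most $\tau$ is covered by at most $2\tau/\tau_0+1$ consecutive windows. Hence its times with $Z(j)\notin S_R$ have total weight at most $K'/R+o(1)$, where $K'$ does not depend on $R$.

*Step 2: uniform averaging at fixed parameters.* Put

$$\bar h_L(\vartheta,z)=\frac1L\sum_{i=0}^{L-1}p_\vartheta^ih(z).$$

Let $\sigma_{L,R}$ be the supremum of $|\bar h_L(\vartheta,z)-J(\vartheta)|$ over $z\in S_R$ and $\operatorname{dist}(\vartheta,C)\le r$. We claim that $\sigma_{L,R}\to0$ as $L\to\infty$.

Take any such points $(\vartheta_L,z_L)$ and a subsequence along which $\vartheta_L\to\vartheta$. Apply (10) with a level $R'$ so large that every $W_i$ vanishes on $S_R$. Summing shows that the measures $L^{-1}\sum_{i<L}p^i_{\vartheta_L}(z_L,\cdot)$ give mass at most $B^2/(2\epsilon R')$ to the complement of $S_{R'}$. They are therefore tight.

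By the joint continuity in (F1), each weak limit of these measures is stationary for $p_\vartheta$, and so equals $\nu_\vartheta$. The claim follows from the continuity of $h$ and $J$.

*Step 3: a truncated Poisson equation.* We use a finite version of the device in Benveniste *et al.* (1990). In block $l$, with parameter $\vartheta$, let

$$\psi=\sum_{i=0}^{L-1}\Big(1-\frac{i+1}L\Big)p_\vartheta^ih.$$

Then $\|\psi\|\le L\|h\|$ and $\psi-p_\vartheta\psi=h-\bar h_L(\vartheta,\cdot)$. Thus

$$\begin{aligned}h(Z(j))-J(\vartheta)={}&\big[\bar h_L(\vartheta,Z(j))-J(\vartheta)\big]+\big[\psi(Z(j))-\psi(Z(j+1))\big]\\&+\big[\psi(Z(j+1))-p_\vartheta\psi(Z(j))\big].\end{aligned}$$

Multiply by $a(j)$ and sum over $I_l$. By Abel's inequality, the second bracket contributes at most $2L\|h\|a(n_l+1)=o(\beta_l)$ in absolute value.

The third bracket contributes an $\mathcal F_{n_{l+1}+1}$-measurable variable $M_l$ with

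$$E[M_l^2\mid\mathcal F_{n_l+1}]\le L^2\|h\|^2a(n_l+1)\beta_l=o(\beta_l^2).$$

So $E[|M_l|\mid\mathcal F_{n_l+1}]=o(\beta_l)$, and the martingale $\sum_l\big(|M_l|-E[|M_l|\mid\mathcal F_{n_l+1}]\big)$ converges a.s. Hence $\sum|M_l|$ tends to zero over late ranges of blocks of total weight at most $\tau$.

By Step 1, the upper limit of the quantity in (a) is therefore at most $\tau\sigma_{L,R}+2\|h\|K'/R$. Let $L\to\infty$ and then $R\to\infty$. ∎

**Proof of Lemma 5.2.** Fix $s<s_1<s_2<\min(s',N\lambda)$ and put $\Gamma=N\lambda/s_2>1$. The constants $K_1,K_2,\dots$ and all smallness requirements on $\zeta$ depend only on $N,\lambda,s,s'$.

Number the visits of each server by $l=1,2,\dots$, counting a skipped empty queue as a visit of length zero. Visit $l$ is then to queue $l$ modulo $N$, and we read the subscript of $\Lambda$ modulo $N$. Let $T^k_l$ be the time at which visit $l$ ends in path $k$, with $T^k_l=0$ for $l\le0$. At most one customer leaves per slot, so $T_l^k\ge x$ for $l\ge1$. Let $\ell^k(u)=\min\{l:T^k_l>u\}$ be the current visit.

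We prove the following statement by induction on $t$:

$$D^k(u)\le s_1u+x/2\quad(u\le t,\ k=1,2),\qquad|\ell^1(u)-\ell^2(u)|<N\quad(u<t).\tag{11}$$

It is trivial for $t=0$. Assume it for $t$. For small $\zeta$, (H1) and (11) give

$$Q^k(u)\ge x/2+(N\lambda-s_1)u-N\zeta(u+x)>0,\qquad u\le t.$$

So both servers are busy up to time $t$.

*Step 1: the end times grow geometrically.* Each visit empties its queue. Hence, for $l\ge1$ with $T^k_l\le t$,

$$D^k(T^k_l)=x+\sum_{j=l-N+1}^l\Lambda^k_j(T^k_j).\tag{12}$$

Write $\hat T^k_j=\min(T^k_j,t)$. For every $l\ge1$, (12) holds with "$\le$" when each $T$ is replaced by $\hat T$. Indeed, a customer who has left the queue of visit $j$ by time $\hat T^k_l$ must have entered it by time $\hat T^k_j$.

Suppose that $N\zeta\le\min(1/2,s_2-s_1)$. Then (11), (12) and (H1) give

$$s_2T^k_l\ge\lambda\sum_{j=l-N+1}^lT^k_j\qquad\text{when }T^k_l\le t.\tag{13}$$

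In particular $T^k_l\ge\Gamma T^k_{l-N+1}$. Summing geometric series yields

$$\sum_{l:\,T^k_l\le u}T^k_l\le K_1u,\qquad u\le t.\tag{14}$$

*Step 2: few slots are unsettled.* If a slot $u\le t$ is unsettled, then $T\le u<T+\zeta(u+x)$, where $T$ is zero or the end of a visit in one of the paths. Since $\zeta\le1/2$ and $\zeta x\ge1$, each such $T$ accounts for at most $3\zeta(T+x)$ slots. By (14) and $T_l^k\ge x$, at most $K_2\zeta(u+x)$ slots before any $u\le t$ are unsettled.

Let $O(u)$ count the slots before $u$ in which the servers are at different queues. Then (H1) and (H2) give

$$\big|D^k(u)-su-(s'-s)O(u)\big|\le K_3\zeta(u+x),\qquad u\le t,\ k=1,2.\tag{15}$$

*Step 3: the paths stay in step.* Put $T_l=\min(T^1_l,T^2_l)$ and $d_l=|\hat T^1_l-\hat T^2_l|$. We show by induction on $l$ that

$$d_l\le K_5\zeta T_l\qquad\text{when }T_l\le t,\tag{16}$$

with $K_5$ chosen below. This is trivial for $l\le0$.

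Let $l\ge1$, and suppose by symmetry that $T_l=T^1_l$. In each slot $u\in[T_l,T_l+d_l)$ we have $\ell^2(u)\le l<\ell^1(u)$. By (11) the servers are then at different queues. So by (15), $D^2(T_l+d_l)-D^1(T_l)$ differs from $s'd_l$ by at most $2K_3\zeta(T_l+d_l+x)$.

Now subtract (12) for path 1 from its truncated form for path 2. Using (H1) and $x\le T_l$, we obtain

$$s'd_l\le\lambda\sum_{j=l-N+1}^ld_j+K_4\zeta(T_l+d_l),\qquad K_4=4(K_3+N).$$

The induction hypothesis and (13) for path 1 give

$$\lambda\sum_{j=l-N+1}^{l-1}d_j\le K_5\zeta\lambda\sum_{j=l-N+1}^{l-1}T^1_j\le K_5\zeta(s_2-\lambda)T_l.$$

Consequently

$$(s'-\lambda-K_4\zeta)\,d_l\le\big(K_5(s_2-\lambda)+K_4\big)\zeta T_l.$$

This proves (16), provided that $K_5=2K_4/(s'-s_2)$ and $K_4\zeta\le(s'-s_2)/2$.

*Step 4: closing the induction.* Every slot counted by $O(t)$ lies in some interval $[T_l,T_l+d_l)$. By (14) and (16), $O(t)\le2K_1K_5\zeta t$. Then (15) gives

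$$|D^k(t)-st|\le K_6\zeta(t+x).\tag{17}$$

For small $\zeta$ and $x\ge1/\zeta$, it follows that $D^k(t+1)\le D^k(t)+1\le s_1t+x/2$.

Suppose next that $\ell^1(t)\ge\ell^2(t)+N$, and put $l=\ell^2(t)$. Then

$$T^2_l>t\ge T^1_{l+N-1}\ge\Gamma T^1_l,$$

so $d_l\ge(\Gamma-1)T_l$. This contradicts (16) when $K_5\zeta<\Gamma-1$. The same argument applies with the paths exchanged. Thus (11) holds for $t+1$, and hence for all $t$.

The estimate for $Q^k$ follows from (17) and (H1). The count of exceptional slots follows from Step 2 and the bound on $O(t)$. ∎
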